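# Contractual Reinforcement Learning in Polynomial Time: The Invisible Hand Loses Exactly 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contractual reinforcement learning, a principal steers a far-sighted agent through a Markov decision process by paying him for state transitions. Wu et al. introduced the problem and asked whether one algorithm can be both statistically and computationally efficient. We show that the answer is no unless NP = RP, and we determine exactly what is lost. Let $\phi(\ell)=\ell(1+\ln(1/\ell))$. If the optimal contract policy earns $\phi(\ell)$ per step, a simple revenue-sharing learner earns $\ell$ per step. We prove that earning $\ell+\varepsilon$ is NP-hard for every $\ell$, even in a known, time-homogeneous model with mixing and inducibility. The previous hardness result excluded only some approximation factor $1-\delta$. We then show that the same barrier holds for learning on instances where planning is easy, because backward induction on the true model is nearly optimal. Over polynomially many episodes $T$ of length $H$, the best worst-case regret of a polynomial-time learner is therefore $HT/e$, up to lower-order terms.

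## 1 Introduction

> *"The wages of labour vary according to the small or great trust which must be reposed in the workmen."*
> Adam Smith, *The Wealth of Nations*, 1776.

A platform has two familiar ways to obtain effort from a creator. It can share its revenue with him, or it can grant a valuable status that he loses when his work fails. The second method can be much cheaper, since one rent secures effort many times over.

In the model of Wu et al. [15], a payment depends only on the step, the current state and the next state. The principal keeps no record of her own, so she must find a usable notion of status among the states of the environment. Wu et al. state $\tilde O(\sqrt T)$ regret bounds for two solvers. One enumerates all action policies. The other runs a Bellman recursion, and its stated bound is exponential in the horizon. They ask whether a solver can have the best of both worlds. We show that finding a usable status is intractable, to the point that no efficient principal has a better guarantee than revenue sharing.

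**Contributions.** On the conceptual side, we identify the exact profit that efficient algorithms can guarantee. It is governed by the increasing bijection
$$\phi:[0,1]\to[0,1],\qquad \phi(\ell)=\ell+\ell\ln(1/\ell).$$
Write $V^*$ for the optimal value. Theorem 1 shows that revenue sharing earns $H\phi^{-1}(V^*/H)$ and that this much can be learned without regularity assumptions. Theorem 2 shows that improving on any point of this curve is NP-hard. The largest gap $\phi(\ell)-\ell$ is $1/e$, and the ratio $\phi(\ell)/\ell$ is unbounded.

One might settle for competing with the value $V^{\mathrm B}$ of the Bellman recursion, which is easy to compute. Theorem 3 shows that this does not help. The whole gap persists when $V^{\mathrm B}$ is nearly optimal and the learner knows the model up to an exponentially small error.

On the technical side, we embed a two-prover game in the agent's incentives. One prover is the trajectory so far, and the other is the agent's continuation value. Future rent can pay for present effort only when the provers agree. For Theorem 3, we show that the Bellman recursion amplifies a statistically invisible perturbation into a gain proportional to $H$.

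*Table 1: What polynomial time can guarantee, up to $\varepsilon H$ per episode.*

| Task | Benchmark | Achievable | Hard to improve |
|---|---|---|---|
| Planning | $V^*$ | profit $H\phi^{-1}(V^*/H)$, Theorem 1 | Theorem 2 |
| Learning | $V^*$ | regret $HT/e$, Theorem 1 | Corollary 3.1 |
| Learning | $V^{\mathrm B}$ | regret $HT/e$, Theorem 1 | Corollary 3.1 |

**Related Work.** The closest result is due to Bollini et al. [2, Theorem 3.2]. They prove that the optimal Markov contract policy is NP-hard to approximate within $1-\delta$ for some constant $\delta>0$, and they compute nearly optimal history-dependent policies in polynomial time. They also note that the recursion of [15], like that of Ivanov et al. [8], computes a subgame-perfect equilibrium. Their hardness result does not concern that benchmark.

For one-shot contracts with private types, Castiglioni et al. [3] show that linear contracts achieve a factor $\rho$ with additive loss $2^{-\Omega(\rho)}$, and that loss $2^{-\omega(\rho)}$ is NP-hard. Dütting et al. [5] prove inapproximability with exponentially many outcomes. Our model is tabular, with a single agent type, and our two bounds meet exactly.

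Several ingredients are borrowed. The random share in Lemma 1, with its envelope calculation, is that of Peng and Tang [12], who credit an independent discovery to Kambhampati, Toikka and Vohra. The curve $\phi$ is implicit in their analysis. Our effort levels form an equal-revenue instance in the style of [4, 12], and our good contracts are efficiency wages [14]. We use label cover [1, 6, 13] with Khot's smoothing [10].

Computational barriers in reinforcement learning are known under function approximation [7, 9] and against adversarial opponents [11]. Theorem 3 needs neither.

## 2 Problem Formulation

### 2.1 The Principal-Agent Markov Decision Process

A principal-agent MDP (PAMDP) has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, a horizon $H$ and an initial law $P_0$. Step $h$ has a kernel $P_h(s,a)$, costs $c_h(s,a)\in[0,1]$ and mean rewards $\iota_h(s,s')\in[0,1]$. We write $r_h(s,a)=P_h(s,a)\cdot\iota_h(s,\cdot)$.

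The principal commits to a *contract policy* $\mathbf x=\{x_h:\mathcal S\times\mathcal S\to[0,\eta]\}_{h\le H}$. All our results hold for every cap $\eta\ge1$, and also with no cap. Then $s_1\sim P_0$ is drawn, and each step runs as follows.

> 1. The agent chooses $a_h$ at cost $c_h(s_h,a_h)$.
> 2. The state moves to $s_{h+1}\sim P_h(s_h,a_h)$.
> 3. The principal pays $x_h(s_h,s_{h+1})$ and collects an independently drawn reward in $[0,1]$ with mean $\iota_h(s_h,s_{h+1})$.
> 4. The principal sees $a_h$.

The agent knows the model. His values satisfy $U^{\mathbf x}_{H+1}=0$ and
$$U^{\mathbf x}_h(s)=\max_a\ P_h(s,a)\cdot[x_h(s,\cdot)+U^{\mathbf x}_{h+1}]-c_h(s,a).$$
A *best response* picks a maximizer at every $(h,s)$. The agent breaks ties in the principal's favor, and then by index. Her expected total reward minus payment is $V^{\mathbf x}$.

### 2.2 The Two Benchmarks

The optimal value is $V^*=\sup_{\mathbf x}V^{\mathbf x}$.

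The *Bellman recursion* of [15] starts from $U_{H+1}=V_{H+1}=0$. At each $(h,s)$ it chooses a contract $x\in[0,\eta]^{\mathcal S}$ and an action $a$ to
$$\text{maximize }\ r_h(s,a)+P_h(s,a)\cdot(V_{h+1}-x)\quad\text{subject to}\quad a\in\arg\max_{a'}\ P_h(s,a')\cdot(x+U_{h+1})-c_h(s,a').$$
It records the two players' values as $V_h(s)$ and $U_h(s)$. This takes $SAH$ linear programs. We put $V^{\mathrm B}=P_0\cdot V_1$. Our statements about $V^{\mathrm B}$ hold for every choice of maximizers.

Always $V^{\mathrm B}\le V^*$. Theorem 1 of [15] identifies the two values, but they can differ, so we treat both.

**Example 1.** Let $H=2$. The first step has two free actions. One yields reward $1$ and leads to a dead end. The other yields nothing and leads to a project worth $1$, which succeeds with probability $1/2$ for free, or surely at cost $1/5$. The recursion pays $2/5$ for success, leaving the agent a rent of $1/5$. It must then pay $1/5$ to keep him away from the project, so $V^{\mathrm B}=4/5$. Paying nothing at all earns $V^*=1$.

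### 2.3 The Learning Problem

A learner offers $\mathbf x^1,\dots,\mathbf x^T$ in successive episodes, and the agent responds to each one separately. Her regret against a benchmark $V$ is $TV-\mathbf E\sum_tV^{\mathbf x^t}$. A *polynomial-time learner* is a randomized algorithm whose total running time is polynomial in $T$ and the length of its input.

Our hard instances satisfy the mixing and strong inducibility assumptions of [15].

**Definition 1 (Regularity).** A PAMDP is *$(\gamma,\lambda)$-regular* if, for all $h,s,a$:

1. $P_h(s'\mid s,a)\ge\gamma/S$ for every $s'$;
2. some $Z\subseteq\mathcal S$ satisfies $P_h(Z\mid s,a)\ge P_h(Z\mid s,a')+\lambda$ for all $a'\ne a$.

Wu et al. also assume separated costs and large best-response regions, in order to estimate the differences $P_h(s,a)-P_h(s,a')$. We do not impose these conditions. Our lower bounds instead give the learner the exact kernels and costs.

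## 3 Warm-up: What Revenue Sharing Guarantees

A revenue-sharing, or linear, policy is $\mathbf x=\alpha\iota$ with $\alpha\in[0,1]$. Since a learner does not know $\iota$, we allow an optimistic table in its place.

**Lemma 1.** *Let $\iota\le\hat\iota\le1$. Let $\hat R(\alpha)$ be the expected sum of $\hat\iota$ along the trajectory when the agent responds to $\alpha\hat\iota$. Then $\hat R$ is nondecreasing. If $\theta\in(0,1)$ and $\alpha=1-\theta^Z$ with $Z$ uniform on $[0,1]$, then*
$$\mathbf E[(1-\alpha)\hat R(\alpha)]\ge\frac{V^*-\theta H}{\ln(1/\theta)}.$$
*The right side is at least $\theta H$ whenever $\phi(\theta)\le V^*/H$.*

Thus $\theta$ is a profit target, and every target up to $\phi^{-1}(V^*/H)$ is met. The learner aims slightly above what she has earned so far.

> **Algorithm 1: Revenue sharing with a running target**
>
> Set $\Gamma=\ln(2S^2HT^2)$ and $B=2+2\sqrt\Gamma$. In episode $t$:
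> 1. For a triple $(h,s,s')$ seen $N$ times, let $\hat\iota^t_h(s,s')$ be its empirical mean reward plus $\sqrt{\Gamma/N}$, truncated at $1$. Use $1$ if $N=0$.
> 2. Set $\theta_t=\min\{1-1/T,\ (Y_1+\dots+Y_{t-1}+B\sqrt t)/t\}$.
> 3. Draw $Z_t$ uniformly from $[0,1]$, set $\alpha_t=1-\theta_t^{Z_t}$, and offer $\alpha_t\hat\iota^t$.
> 4. Record $Y_t=\frac{1-\alpha_t}{H}\sum_h\hat\iota^t_h(s_h,s_{h+1})$.

**Theorem 1.** *In every PAMDP and for every integer $m\ge1$, some share $\alpha\in\{0,\frac1m,\dots,1\}$ earns at least $H\phi^{-1}(V^*/H)-H/m$. For $T\ge2$, Algorithm 1 uses $O(S^2H)$ operations per episode and satisfies*
$$\mathbf E\sum_{t=1}^TV^{\mathbf x^t}\ge TH\,\phi^{-1}(V^*/H)-O\big(HS\sqrt{T\log(SHT)}\big).$$
*In particular, its regret against either benchmark is at most $HT/e+\tilde O(HS\sqrt T)$.*

The algorithm never uses the costs or the agent's actions. The proofs are in Appendix A.

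## 4 The Complexity of Beating Revenue Sharing

### 4.1 Planning in a Known Model

**Theorem 2.** *For every rational $\ell\in(0,1)$ and every $\varepsilon>0$, there are positive constants $A,\gamma,\lambda,H_0$ such that the following holds for each fixed $H\ge H_0$. Given a time-homogeneous $(\gamma,\lambda)$-regular PAMDP with $A$ actions and noiseless rewards in $\{0,1\}$, it is NP-hard to distinguish:*

- ***Yes:** a stationary contract policy with payments in $[0,1]$ earns at least $(\phi(\ell)-\varepsilon)H$;*
- ***No:** $V^*\le(\ell+\varepsilon)H$.*

Taking $\ell$ near $0$, or near $1/e$, gives the following.

**Corollary 2.1.** *It is NP-hard to approximate $V^*$ within any constant factor, or within additive error $(1/e-\varepsilon)H$.*

We outline the construction here and give the proof in Appendix B.

**Making Status Hard to Find.** At each step the agent works on a project that succeeds or fails. Its best surplus is about $\phi(\ell)$, but success bonuses alone leave the principal at most $\ell$. Meanwhile the agent walks randomly on a constraint graph, carrying a label. After a success, he chooses a new label compatible with the old one. After a failure, he names $K$ incompatible labels and receives one at random.

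If a satisfying labeling exists, holding the correct label is a status. Success preserves it, failure destroys it, and regaining it takes order $K$ steps. The principal can then obtain full effort by paying little more than its cost.

Otherwise, consider any contract policy and the $K$ labels with the highest continuation values. These are almost always incompatible with the current label, so the agent can reach them by failing. The future then gives him no reason to succeed, and all effort must be bought with bonuses.

### 4.2 Learning When Planning Is Easy

**Theorem 3.** *Assume NP $\ne$ RP. For every rational $\ell\in(0,1)$ and every $\varepsilon>0$, there are positive constants $A,H,\gamma,\lambda$ and a family of $(\gamma,\lambda)$-regular PAMDPs, with $A$ actions, horizon $H$ and description length polynomial in $S$, such that:*

1. *Every instance has $V^{\mathrm B}\ge(\phi(\ell)-\varepsilon)H$ and $V^{\mathrm B}\ge V^*-3$.*
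2. *The learner's input is the whole model, except that the mean rewards of step $H$ have error at most $2^{-S}$. With unlimited computation, she has regret at most $2^{1-S}T$ against $V^*$.*
3. *For every polynomial-time learner and every polynomial $T=T(S)$, infinitely many instances have $\mathbf E\sum_{t\le T}V^{\mathbf x^t}\le(\ell+\varepsilon)HT$.*

**Corollary 3.1.** *Unless NP = RP, no polynomial-time learner guarantees regret at most $(1/e-\varepsilon)HT$ at any polynomial $T=T(S)$, against either $V^*$ or $V^{\mathrm B}$. By Theorem 1, the constant $1/e$ is optimal.*

Since $H$ is constant, this also excludes $\sqrt T$ bounds whose prefactor is polynomial in $S$ and exponential in $H$. In particular, unless NP = RP, the value-iteration solver of [15] does not achieve such a bound even when it is given the exact transition differences.

**Hiding a Labeling in a Tie.** We make the principal exactly indifferent, at the last step, between leaving the agent a constant rent and leaving him none. An exponentially small change in the rewards breaks this tie according to a satisfying labeling. The recursion turns that change into a constant difference in continuation values, which it exploits at all the earlier projects. A learner cannot see the change through the reward noise, so she must solve the labeling problem herself. The proof is in Appendix C.

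## 5 Conclusion

Revenue sharing attains the best profit guarantee available in polynomial time, at every level of the optimal profit. This holds for planning, and it holds for learning even when planning is easy.

The lower bounds rely on the Markov contracts of [15], since history-dependent policies can be optimized efficiently [2]. Our constants $A$, $H$, $1/\gamma$ and $1/\lambda$ grow as $\varepsilon\to0$, which leaves open the exact thresholds for two actions or two steps. Theorem 3 uses noisy rewards at the last step, and we do not know whether that noise is necessary.

## Appendix A: Proofs in Section 3

**Proof of Lemma 1.** Let $F(\alpha)$ be the agent's value under $\alpha\hat\iota$. It is a maximum of affine functions of $\alpha$, with subgradient $\hat R(\alpha)$. Hence $\hat R$ is nondecreasing and $F(1)-F(0)=\int_0^1\hat R$.

Under any contract policy, the two players' values sum to at most $F(1)$. The agent gets at least $F(0)$, because payments are nonnegative. Therefore
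$$V^*\le\int_0^1\hat R\le\int_0^{1-\theta}\hat R+\theta H.$$
The share has density $1/((1-\alpha)\ln(1/\theta))$ on $[0,1-\theta]$, which gives the displayed bound. The last claim is a rearrangement. ∎

**Proof of Theorem 1.** Since $\hat R$ is nondecreasing, rounding a share up to a multiple of $1/m$ loses at most $H/m$. The first claim is trivial if $V^*=0$. Otherwise it follows from Lemma 1 with $\hat\iota=\iota$ and $\theta\uparrow\phi^{-1}(V^*/H)$.

For the learner, let $\bar Y_j$ be the conditional mean of $Y_j$ given the earlier episodes. By the Hoeffding and Azuma inequalities, the following both hold with probability at least $1-2/T$:

- $0\le\hat\iota^t_h(s,s')-\iota_h(s,s')\le\min\{1,2\sqrt{\Gamma/N}\}$ at all times, where $N$ is the current count;
- $\sum_{j=u+1}^{t-1}(\bar Y_j-Y_j)\le\sqrt{\Gamma t}$ for all $1\le u<t\le T+1$.

Work on this event. Put $\ell=\min\{1-1/T,\phi^{-1}(V^*/H)\}$ and
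$$E_t=t\ell-\sum_{j<t}Y_j-B\sqrt t.$$
If $E_j>0$, then $\theta_j=\ell-E_j/j<\ell$, and Lemma 1 gives $\bar Y_j\ge\ell-E_j/j$.

We show $E_t\le B\sqrt t/2$ by induction. We have $E_1<0$. For $t>1$, let $u<t$ be the last index with $E_u\le0$. Then
$$E_t\le1+\sum_{j=u+1}^{t-1}\frac{B}{2\sqrt j}+\sqrt{\Gamma t}-B(\sqrt t-\sqrt u)\le1+\sqrt{\Gamma t}\le\frac{B\sqrt t}2.$$
Taking $t=T+1$ gives $\sum_tY_t\ge T\ell-O(\sqrt{\Gamma T})$.

Finally, $\mathbf EV^{\mathbf x^t}=\mathbf E[HY_t-\sum_h(\hat\iota^t_h-\iota_h)(s_h,s_{h+1})]$. A triple visited $N$ times in total contributes at most $5\sqrt{\Gamma N}$ to the subtracted terms. By Cauchy–Schwarz, their total is at most $5HS\sqrt{\Gamma T}$. The failure event and the truncation of $\ell$ cost $O(H)$. The regret bound follows from $\ell\ln(1/\ell)\le1/e$. ∎

To obtain rational contracts, one can round the tables and the offered shares up to multiples of $1/T$. This costs $O(H)$ in total.

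## Appendix B: Proofs in Section 4.1

### B.1 Constraint Graphs

We use the following standard fact [1, 6, 13], obtained by parallel repetition of the clause–variable game for 3SAT-5.

**Label cover.** *For every $\delta>0$ there are alphabets $\Sigma_0,\Sigma_1$, with $|\Sigma_0|\ge2$, for which the following is NP-hard. The input is a biregular bipartite graph on $X\cup Y$ with a surjection $\chi_{uy}:\Sigma_0\to\Sigma_1$ on each edge. An edge is satisfied if $\chi_{uy}$ maps the label of $u$ to the label of $y$. One must distinguish whether some labeling satisfies every edge, or none satisfies more than a $\delta$ fraction.*

A *constraint graph* is a directed multigraph with all in-degrees and out-degrees equal, and with a relation $R_\omega\subseteq\Sigma\times\Sigma$ on each edge $\omega\in E$. We write $v$ and $v'$ for the tail and head of $\omega$.

**Lemma 2.** *For every integer $K\ge2$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish the following constraint graphs.*

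- ***Yes:** A labeling $f$ has $(f(v),f(v'))\in R_\omega$ on every edge. Moreover, for every $v$ and $\sigma\ne f(v)$, at most a $1/K$ fraction of the edges leaving $v$ have $(\sigma,f(v'))\in R_\omega$.*
- ***No:** For any labelings $f_1,f_2$, at most a $K^{-2}$ fraction of the edges have $(f_1(v),f_2(v'))\in R_\omega$.*

*In both cases, for all $\omega$ and $\sigma$, at least one label $\tau$ has $(\sigma,\tau)\in R_\omega$, and at least $K$ labels do not.*

*Proof.* Start from label cover with $\delta=K^{-2}$. Use the vertex set $X^K$ and $\Sigma=\Sigma_0^K$. An edge leaving $(u_1,\dots,u_K)$ is given by a coordinate $j$ and a walk $u_j,y,u'_j$. Its head is obtained by replacing $u_j$ with $u'_j$. Its relation requires $\sigma$ and $\tau$ to agree outside coordinate $j$, and $\chi_{u_jy}(\sigma_j)=\chi_{u'_jy}(\tau_j)$.

Biregularity makes all degrees equal. Surjectivity supplies one related label, and at least $|\Sigma_0|^K-|\Sigma_0|\ge K$ labels are unrelated.

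In the Yes case, apply the satisfying labeling coordinatewise. If $\sigma$ differs from $f(v)$ in coordinate $j_0$, then $(\sigma,f(v'))\in R_\omega$ forces $j=j_0$.

In the No case, condition on $j$ and the other coordinates. The $j$-th coordinates of $f_1,f_2$ become labelings $f'_1,f'_2$ of $X$. Acceptance requires $\chi_{uy}(f'_1(u))=\chi_{u'y}(f'_2(u'))$, where $u,u'$ are independent neighbors of a uniform $y$. Label each $y$ by $\chi_{uy}(f'_1(u))$ for a random neighbor $u$, and label $X$ by $f'_2$. The expected fraction of satisfied edges equals the probability of this requirement, which is therefore at most $\delta$. ∎

### B.2 The Construction

**Effort levels.** Fix $\ell$ and $\varepsilon<1$. For an integer $n$, put $d=(1-\ell)/n$ and $\xi=\ell d$. Effort $i\in\{0,\dots,n\}$ has success probability $p_i$ and cost $\psi_i$, where
$$p_i=\ell+id,\qquad \alpha_i=1-\frac{\ell-\xi}{p_i},\qquad \psi_i=d\sum_{j=1}^i\alpha_j.$$
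Put $w=1-\psi_n$ and $\Delta=\alpha_n-\psi_n=w-\ell+\xi$. The $\alpha_i$ increase and lie in $(0,1)$, so
$$p_i(1-\alpha_i)=\ell-\xi,\qquad \alpha_np_i-\psi_i\le\Delta,\qquad p_i-\psi_i\le w.\tag{1}$$
As $n\to\infty$, we have $w=\ell+(\ell-\xi)\sum_{i=1}^nd/p_i\to\phi(\ell)$ and $\Delta\to\ell\ln(1/\ell)\in(0,1/e]$. Fix $n$ so that
$$w\ge\phi(\ell)-\varepsilon/4,\qquad 2\xi<\Delta<2/5.$$

**States and actions.** Take a graph from Lemma 2, with $K$ a large constant. Let
$$\mathcal A=\{0,\dots,n\}\times\{1,\dots,|\Sigma|^{K+1}\},\qquad\mathcal S=E\times\Sigma\times\mathcal A.$$
A state $s=(\omega,\sigma,z)$ consists of an edge, a *label* and a *tag*. Its tail $v$ and head $v'$ are those of $\omega$. A label $\tau$ is *compatible* at $s$ if $(\sigma,\tau)\in R_\omega$. A *lottery* at $s$ is a set of $K$ incompatible labels.

At each state, map the second coordinate of $\mathcal A$ onto the pairs consisting of a compatible label and a lottery. We then write actions as $a=(i,\tau,L)$.

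**A standard step.** Put $\gamma=K^{-2}$, $\lambda=\gamma^2d/A$ and $q=1-\gamma-\lambda\ge1-2\gamma$. Action $a=(i,\tau,L)$ costs $q\psi_i$. The transition has three branches.

- With probability $q$, the *main branch* occurs. The new label is $\tau$ with probability $p_i$, and is otherwise uniform in $L$. The next state is uniform among those with tail $v'$ and the new label.
- With probability $\gamma$, the next state is uniform in $\mathcal S$.
- With probability $\lambda$, it is uniform among the states with tag $a$.

The reward $\iota(s,s')$ is $1$ if $s'$ has tail $v'$ and its label is compatible at $s$, and is $0$ otherwise. Thus $qp_i\le r(s,a)\le qp_i+2\gamma$.

Let $M$ consist of $H$ standard steps, with $P_0$ uniform. It is $(\gamma,\lambda)$-regular, taking $Z$ to be the states with tag $a$. It can be built in polynomial time.

**Notation.** For $F:\mathcal S\to\mathbb R$, let $\langle F\rangle$ be its average and $\langle F\rangle_a$ its average over the states with tag $a$. Let $F[v,\sigma]$ be its average over the states with tail $v$ and label $\sigma$, and let $F[v,L]$ be the average of $F[v,\sigma]$ over $\sigma\in L$. Then
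$$P(s,a)\cdot F=q\big(p_iF[v',\tau]+(1-p_i)F[v',L]\big)+\gamma\langle F\rangle+\lambda\langle F\rangle_a.\tag{2}$$
Write $\operatorname{sp}(F)=\langle F\rangle-\min F$.

**Lemma 3 (One step).** *In a standard step, let $x\ge0$ and let $a=(i,\tau,L)$ maximize $P(s,a)\cdot(x+U)-c(s,a)$. Define the agent's stake by*
$$G=U[v',\tau]-\max_{L'}U[v',L'],$$
*where $L'$ ranges over the lotteries at $s$. Then the current profit satisfies*
$$r(s,a)-P(s,a)\cdot x\le\begin{cases}\ell+2\gamma,&i=0,\\ \ell-\xi+2\gamma+qp_iG+\gamma^2\operatorname{sp}(U),&i\ge1.\end{cases}$$

*Proof.* The case $i=0$ is immediate. For $i\ge1$, put $y=x+U$ and choose a lottery $L'$ maximizing $y[v',L']$. Compare $a$ with $a'=(i-1,\tau,L')$. By (2) and $y[v',L]\le y[v',L']$,
$$qd\big(y[v',\tau]-y[v',L']-\alpha_i\big)\ge-\lambda\big(\langle y\rangle_a-\langle y\rangle_{a'}\big).$$
The function $y-\min U$ is nonnegative, and each tag covers a $1/A$ fraction of the states. Hence $\langle y\rangle_a-\langle y\rangle_{a'}\le A(\langle x\rangle+\operatorname{sp}(U))$. Also $y[v',\tau]-y[v',L']\le x[v',\tau]+G$, because $x\ge0$. Since $\lambda A/d=\gamma^2$,
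$$q\,x[v',\tau]\ge q(\alpha_i-G)-\gamma^2(\langle x\rangle+\operatorname{sp}(U)).$$
Consequently
$$P(s,a)\cdot x\ge qp_i\,x[v',\tau]+\gamma\langle x\rangle\ge qp_i(\alpha_i-G)-\gamma^2\operatorname{sp}(U).$$
Subtract this from $r(s,a)\le qp_i+2\gamma$ and apply (1). ∎

### B.3 The No Case

Call a random state *fresh* if there are distributions $\mu_v$ on $\Sigma$ such that it has edge $\omega$ and label $\sigma$ with probability $\mu_v(\sigma)/|E|$, where $v$ is the tail of $\omega$.

A uniform state is fresh. A standard step preserves freshness under every action policy. Indeed, in each branch the new tail is uniform, and the new edge is uniform given the new tail and label. A mixture of fresh laws is fresh.

**Lemma 4.** *Suppose the graph is a No instance. Consider a PAMDP on $(\mathcal S,\mathcal A)$ in which every state has a free action at every step, and all transition probabilities are at least $\gamma/S$. Suppose that, for all but $m$ values of $h$, step $h$ is standard and $s_h$ is fresh under every action policy. Then every contract policy, under every best response, earns at most $(\ell+4/K)H+m$.*

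*Proof.* Write $U_h=U_h^{\mathbf x}$. We may assume that the profit is nonnegative. Expected payments are then at most $H$, so $\min U_1\le H$. By taking a free action, the agent secures
$$U_h(s)\ge\min U_{h+1}+\gamma\operatorname{sp}(U_{h+1}).$$
Taking minima and summing gives
$$\gamma\sum_h\operatorname{sp}(U_{h+1})\le H.\tag{3}$$

Fix a standard step $h$ with $s_h$ fresh. For each vertex $u$, let $f_1(u),\dots,f_K(u)$ be $K$ distinct labels with the largest values of $U_{h+1}[u,\cdot]$. Call a state a *hit* if some $f_j(v')$ is compatible there.

Draw a labeling $f_0$ with $f_0(v)\sim\mu_v$. The probability that $f_j(v')$ is compatible at $s_h$ equals the expected fraction of edges satisfied by $(f_0,f_j)$. This is at most $K^{-2}$, so $s_h$ is a hit with probability at most $1/K$.

At any other state, $\{f_1(v'),\dots,f_K(v')\}$ is a lottery and $\tau$ lies outside it. Thus $G\le0$, and Lemma 3 bounds the current profit by $\ell+2\gamma+\gamma^2\operatorname{sp}(U_{h+1})$. At hits and at the $m$ exceptional steps, the current profit is at most $1$. By (3), the total is at most $(\ell+3\gamma+1/K)H+m$. ∎

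### B.4 The Yes Case

Let $f$ be the labeling of Lemma 2. Call $s$ *good* if $f(v')$ is compatible at $s$, and *bad* otherwise. Define
$$g(s)=\mathbf 1[s\text{ is good}],\qquad \rho(s,a)=p_i\,\mathbf 1[\tau=f(v')],$$
$$k(s,s')=g(s)\,\mathbf 1[s'\text{ has tail }v'\text{ and label }f(v')].$$
Then $k\le\iota$, and $\rho=0$ at bad states.

Lemma 2 gives $g[u,f(u)]=1$ and $g[u,\sigma]\le1/K$ for $\sigma\ne f(u)$. Hence $g[v',L]\le2/K$ for every lottery. At a good state, no lottery contains $f(v')$. Writing $\approx$ for equality up to $O(1/K)$, equation (2) yields
$$P(s,a)\cdot g\approx\rho,\qquad P(s,a)\cdot k(s,\cdot)\approx\rho,\qquad r(s,a)\approx p_i,\qquad c(s,a)\approx\psi_i.\tag{4}$$
In this subsection, implied constants depend only on $\ell$ and $n$.

**Lemma 5.** *For large $K$ and all $H\ge K^2$, the stationary policy $x_h=(\psi_n+K^{-1/2})k$ earns at least $(w-O(K^{-1/2}))H$ in $M$, from every initial state.*

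*Proof.* Payments lie in $[0,1]$ for large $K$. Let $N=\mathbf E\sum_h\rho(s_h,a_h)$ under the agent's response. We bound his value from both sides.

Every action satisfies $\psi_n\rho-\psi_i\le\Delta(g(s)-\rho)$. This is trivial if $\rho=0$. Otherwise $g(s)=1$ and $\rho=p_i$, and it is the second relation in (1). By (4), the agent's current utility is at most
$$K^{-1/2}\rho+\Delta\big(g(s)-P(s,a)\cdot g\big)+O(1/K).$$
The middle term telescopes in expectation, so his value is at most $K^{-1/2}N+1+O(H/K)$.

Now consider one policy available to him. At a good state, he chooses $i=n$ and $\tau=f(v')$. This earns at least $qK^{-1/2}$ and leads to a good state with probability at least $1-2\gamma$. At a bad state, he chooses $i=0$ and a lottery containing $f(v')$. This costs nothing and leads to a good state with probability at least $(1-\ell)/(2K)$.

Under this policy, the probability $b_h$ that $s_h$ is bad satisfies
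$$b_{h+1}\le\Big(1-\frac{1-\ell}{2K}\Big)b_h+2\gamma.$$
Thus $\sum_hb_h=O(K+\gamma KH)=O(H/K)$, and his value is at least $K^{-1/2}H-O(H/K)$.

The two bounds give $N\ge(1-O(K^{-1/2}))H$. Since $\iota\ge k$, the principal earns at least $(w-K^{-1/2})\,\mathbf E\sum_hk(s_h,s_{h+1})$. By (4), this expectation is $N\pm O(H/K)$. ∎

**Proof of Theorem 2.** Choose $K$ large and put $H_0=K^2$. Apply Lemma 4 with $m=0$ and Lemma 5 to $M$. The constants $A,\gamma,\lambda$ do not depend on $H$, $\eta$ or the graph. ∎

## Appendix C: Proofs in Section 4.2

Keep $n$ as above. Fix $H\ge16/\varepsilon$ first, and then take $K$ large. Implied constants may now depend on $H$, but not on $K$, $\eta$ or the graph. We write $\lesssim$ and $\gtrsim$ for inequalities up to $O(1/K)$.

### C.1 The Public and Hidden Instances

We make three changes to $M$.

**First step.** Costs and rewards are zero. Each action names a label through a fixed surjection $\mathcal A\to\Sigma$, and the main branch uses it as the new label. The other branches are unchanged, so $s_2$ is still fresh.

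**Last step.** Fix an action $a^+$ and two states $s^+,s^-$ with tag $a^+$. In the main branch, $a^+$ leads to $s^+$, while every other action leads to $s^+$ or $s^-$ with equal probability. The other branches are unchanged. The probability of $s^+$ is therefore
$$m_1=q+(\gamma+\lambda A)/S\ \text{ under }a^+,\qquad m_0=q/2+\gamma/S\ \text{ under any other action}.$$
Action $a^+$ costs $\Delta(m_1-m_0)$, and the others are free. The reward is zero unless $s^+$ is reached. In that case it is Bernoulli with mean
$$\beta^*=\frac{\Delta m_1}{m_1-m_0}\approx2\Delta.$$
For large $K$, we have $1.5\Delta<\beta^*<0.9$.

**Generic rewards.** Let $Q_0$ be a common denominator of all the data so far. Put $Q=Q_0^{H+1}$ and $\zeta=1/(8HKQ)$. Assign distinct exponents $j(h,s')\in\{2,\dots,HS\}$ to the pairs with $h<H$. For these steps, replace $\iota_h(s,s')$ by the noiseless reward
$$(1-\zeta)\iota_h(s,s')+\zeta^{j(h,s')}.$$
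Rewards stay in $[0,1]$ and move by at most $\zeta\le1/K$. This change will prevent the agent's tie-breaking from revealing information.

Call the result the *public instance* $M^0$. It is $(\gamma,\lambda)$-regular and can be built in polynomial time. In the No case, apply Lemma 4 with $m=2$ before the last change, which does not affect the set of best responses. This gives
$$V^*(M^0)\le(\ell+5/K)H+2\le(\ell+\varepsilon/4)H.\tag{5}$$

In the Yes case, put $\nu=\zeta^{HS+1}\le\min\{2^{-S},1/K\}$. The *hidden instance* $M^f$ replaces $\beta^*$ by $\beta(s)=\beta^*+\nu$ when $s_H=s$ is good, and by $\beta(s)=\beta^*-\nu$ when it is bad.

### C.2 The Recursion Amplifies the Perturbation

**Lemma 6.** *In $M^f$, we have $V^{\mathrm B}\gtrsim(H-3)w$ and $V^*\lesssim(H-2)w+1$.*

*Proof.* The agent's value is nonnegative, so $V^*$ is at most the largest expected surplus. By (1) and (4), this is $\lesssim(H-2)w+1$.

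For the first bound, put $\Delta_H=\Delta/2$, $B_H=\beta^*m_0$ and $D_H=0$. For $2\le h<H$, put
$$\Delta_h=\Delta,\qquad B_h=B_{h+1}+\ell,\qquad D_h=D_{h+1}+\Delta_{h+1}-\xi.$$
Note that $\Delta_h>\xi$ and $0\le D_h\le H$. We show by backward induction that, at every state,
$$U_h\approx\Delta_h\,g,\qquad V_h\approx B_h+D_h\,g.\tag{6}$$

*Step $H$.* For $a\ne a^+$, we have $P_H(s,a)\ge(m_0/m_1)P_H(s,a^+)$ entrywise. Equality holds at $s^+$, and elsewhere the ratio of the two probabilities is at least $1/(1+\gamma)>m_0/m_1$.

A contract inducing $a^+$ with expected payment $z$ therefore satisfies $z(1-m_0/m_1)\ge\Delta(m_1-m_0)$, that is, $z\ge\Delta m_1$. Paying $\Delta$ on $s^+$ attains this bound. It earns $(\beta(s)-\Delta)m_1$ and leaves the agent $\Delta m_0\approx\Delta/2$.

Every other action is induced by the zero contract, which earns $\beta(s)m_0$ and leaves the agent nothing. The first profit minus the second is $(\beta(s)-\beta^*)(m_1-m_0)$. The recursion thus selects $a^+$ exactly at good states, and (6) holds.

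*Steps $2\le h<H$.* Abbreviate $\Delta_{h+1},B_{h+1},D_{h+1}$ by $\Delta',B',D'$. By (4) and the induction hypothesis,
$$P(s,a)\cdot U_{h+1}\approx\Delta'\rho,\qquad P(s,a)\cdot V_{h+1}\approx B'+D'\rho.$$
In Lemma 3 we have $G\lesssim\Delta'\,\mathbf 1[\tau=f(v')]$ and $\operatorname{sp}(U_{h+1})=O(1)$. Hence the objective $J$ of any feasible pair $(x,a)$ satisfies
$$J\lesssim\begin{cases}B'+\ell+D'\rho,&i=0,\\ B'+\ell-\xi+(\Delta'+D')\rho,&i\ge1.\end{cases}\tag{7}$$

At a bad state, $\rho=0$, and the zero contract gives $J\gtrsim B'+\ell$. For large $K$, (7) forces every optimal pair to have $i=0$ and $J\approx B'+\ell=B_h$. Its expected payment is $r_h(s,a)+P(s,a)\cdot V_{h+1}-J\approx0$. Thus $U_h(s)\approx0$.

At a good state, consider $x=(\alpha_n-\Delta'+C/K)\,k(s,\cdot)$ for a constant $C$. The coefficient lies in $[0,1]$ for large $K$. The agent's value from an action is
$$(\alpha_n+C/K)\rho-\psi_i+O(1/K),$$
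with an error constant independent of $C$. If $\rho=1$, then $i=n$ and the main term is $\Delta+C/K$. Otherwise $\rho\le1-d$, and by (1) the main term is at most $\Delta+(1-d)C/K$.

A large enough $C$ therefore induces $\rho=1$ and gives
$$J\approx B'+\ell-\xi+\Delta'+D'=B_h+D_h.$$
By (7), a pair with $\rho\ne1$ falls short of this by at least $\min\{\Delta'-\xi,\ d\Delta'\}-O(1/K)>0$. So every optimal pair has $\rho=1$ and $J\approx B_h+D_h$. Its expected payment is $\approx1+B'+D'-J\approx\alpha_n-\Delta'$. Hence $U_h(s)\approx\alpha_n-\psi_n=\Delta$, which proves (6).

*Step 1.* Under the zero contract, naming $\tau$ is worth $\approx\Delta\,g[v',\tau]$ to the agent. He therefore names $f(v')$, and at every state
$$V_1(s)\gtrsim B_2+D_2\ge(H-2)\ell+(H-3)(\Delta-\xi)\ge(H-3)w.\qquad∎$$

### C.3 The Learner Cannot See the Perturbation

**Lemma 7.** *The agent responds identically in $M^0$ and $M^f$ to every contract policy. Consequently, each policy's values in the two instances differ by at most $\nu$. Runs of any learner on the same input can be coupled to agree for $T$ episodes with probability at least $1-T\nu$.*

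*Proof.* The agent's own values are the same in both instances. Among actions tied for him, the principal prefers those with larger surplus, meaning expected total reward minus cost.

Fix $(h,s)$, two distinct actions and a deterministic continuation policy. Let $W$ be the difference between the two resulting surpluses. By backward induction, it suffices to show that $W$ has the same sign in both instances.

At $h=H$, we have $W=0$ if neither action is $a^+$. Comparing $a^+$ with another action gives $(\beta-\Delta)(m_1-m_0)$, where $\beta$ is the relevant mean reward. This is positive in both instances.

For $h<H$, the value of $W$ in $M^0$ is a polynomial in $\zeta$ of degree at most $HS$. Its coefficients are multiples of $1/Q$, of absolute value at most $2H$. The coefficient of $\zeta^{j(h,s')}$ is the difference between the two actions' probabilities of reaching $s'$. By regularity, one of these is nonzero.

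If $j$ is the lowest degree with a nonzero coefficient, then
$$|W|\ge\frac{\zeta^j}{Q}-4H\zeta^{j+1}\ge\frac{\zeta^{HS}}{2Q}>2\nu.$$
Passing to $M^f$ changes $W$ by at most $2\nu$, so its sign is preserved.

Thus an episode differs between the two instances only in one Bernoulli reward, whose mean changes by $\nu$. Both consequences follow. ∎

**Proof of Theorem 3.** The family consists of the instances $M^f$, and the learner's input is $M^0$. Part 1 follows from Lemma 6 and the choices of $n$, $H$ and $K$.

For part 2, the learner finds an optimal policy for $M^0$ by solving one linear program for each deterministic action policy. By Lemma 7, it loses at most $2\nu$ per episode in $M^f$.

Suppose part 3 fails for some learner and some polynomial $T$. Given a constraint graph, build $M^0$ and simulate the learner in it for $T(S)$ episodes. Evaluate each offered policy exactly by backward induction. Accept if one earns more than $(\ell+\varepsilon/4)H$ in $M^0$. This test runs in polynomial time, and by (5) it never accepts a No instance.

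On all but finitely many Yes instances, the learner's expected average profit in $M^f$ exceeds $(\ell+\varepsilon)H$. Profits never exceed $H$. So with probability at least $\varepsilon/2$, she offers a policy earning more than $(\ell+\varepsilon/2)H$ in $M^f$.

By Lemma 7, the test then accepts with probability at least $\varepsilon/2-T(S)2^{-S}$, up to a negligible error from sampling with fair coins. This exceeds $\varepsilon/4$ for large $S$. Repeating the test and hard-coding the finitely many exceptions gives NP = RP by Lemma 2, a contradiction. ∎

**Remark (Observed initial states).** In [15], the principal may see $s_1$ before committing. To cover this timing, prepend one step that starts from a fixed state and has zero costs and rewards. Let it move to a uniform state with probability $1-\lambda$, and otherwise to a uniform state tagged by the action. In Appendix C, include this step in the generic perturbation. The resulting state is fresh, and the bounds of Lemmas 5 and 6 hold from every state. Both lower bounds therefore persist, with time-homogeneity in Theorem 2 holding after the added step.
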